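\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}

\title{Large deviations and identifiability of generalised Jackson networks
from the stationary distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\sloppy

\begin{abstract}
We ask whether a generalised Jackson network can be recovered from the
stationary distribution of its queue lengths at a single instant.
The network has at least three stations, each with exogenous arrivals and
exits, and light--tailed interarrival and service laws with positive
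densities at zero. A dichotomy is proved for connected routing graphs and
phase--type laws with given numbers of phases. If every station is
accessible from one where some law has more than one phase, then almost
every network is determined among phase--type networks, up to the unit of
time. Otherwise, no network is. For general laws, under regularity
hypotheses, the quasipotential alone determines the routing matrix and, up
to a factor, the Hamiltonian. This requires that straight lines be optimal
for an open cone of destinations, and that either the networks compared be
sparse or two of the laws be generic. Such cones are shown to occur for
every connected routing graph.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The stationary distribution $\pi$ of the queue lengths in a Jackson network
is a product of geometric laws. It records the loads of the stations and
says nothing more about the routing. For a generalised Jackson network (GJN)
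no general formula for $\pi$ is known, but its tails are governed by a
quasipotential $V$, see Puhalskii \cite{Puh25}. Puhalskii \cite{Puh26}
computes the associated Hamiltonian $H$ and proposes to evaluate $V$ through
conservation of momenta. Here we go in the opposite direction and ask how
much of the network is recorded in $\pi$, or even in $V$. The unit of time
is necessarily lost. We show that, in large classes of networks, nothing
else is.

Our starting point is the two station picture in \cite[Section 3]{Puh26}.
For a Jackson network the two lines of conserved momentum meet on the curve
$H=0$, and $V$ is linear. If they meet outside the curve, as in
\cite[Fig.~1]{Puh26}, a cone of destinations opens up which are best reached
in a straight line. In that cone the gradient of $V$ traces an arc of the
curve. The curve is analytic, so the tails of $\pi$ reveal all of it.

We construct such cones in every dimension and for every connected routing
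graph. With three or more stations, the surface $H=0$ turns out to be rigid:
under a sparsity or a genericity condition it determines $H$, up to a
factor, and the routing matrix. For phase--type laws the cone can be
dispensed with. One network with a cone is enough to show that, for almost
every network with the same graph and numbers of phases, the surface can be
read off the linear recurrences satisfied by $\pi$. This leads to our main
result, Theorem \ref{the:main}. For connected phase--type networks of at
least three stations, with arrivals and exits at every station, the only
obstruction to generic identifiability is a Jackson subnetwork that receives
no customers from the other stations. For instance, take a strongly
connected network of this kind in which all the laws but one are exponential
and the remaining law has two phases. For almost all parameter values,
$\pi$ determines every routing probability and, up to a common scale, every
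law.

Inverse problems for queues are surveyed in Baccelli, Kauffmann and Veitch
\cite{BKV} and in Asanjarani, Nazarathy and Taylor \cite{ANT}. For one
station the answer to our question is classical in two cases, see Asmussen
\cite{Asm}: $\pi$ determines an $M/G/1$ queue, within that class and up to
scale, and does not determine a $GI/M/1$ queue. The closest results for
networks that we know of use information about time. Gupta, Mandjes, Ravner
and Wang \cite{GMRW} recover the routing of an infinite server network from
correlations between successive observations, and \cite{E2E} infers Jackson
networks from end--to--end data. Outside queueing, Schlicke \cite{Sch}
proves generic identifiability up to the time scale for linear
reaction--diffusion systems observed at one instant. The part played here by
nonexponential laws resembles that of non--Gaussian noise in Shimizu,
Hoyer, Hyv\"arinen and Kerminen \cite{SHHK}. The function $H$ also underlies
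the tail bounds of Miyazawa \cite{Miy}. We are not aware of an earlier
theorem that recovers a GJN from $\pi$ or from $V$.

Section \ref{sec:main} sets out the model and the theorems. Section
\ref{sec:direct} constructs the cones. Sections \ref{sec:general} and
\ref{sec:phase} deal with general and with phase--type laws. Section
\ref{sec:open} lists what is left open. An algebraic rigidity theorem and
two auxiliary lemmas are proved in the appendices.

\section{The Hamiltonian and the main results}
\label{sec:main}

A network consists of $K\ge2$ single server stations. Station $k$ has
renewal exogenous arrivals with generic interarrival time $\xi_k$ and i.i.d.
service times distributed as $\eta_k$. A served customer moves to station
$l$ with probability $p_{kl}$ and exits with probability
$p_{k0}=1-\sum_lp_{kl}$. All these primitives are independent, and
$P=(p_{kl})$ has spectral radius less than one. We take $p_{kk}=0$, as
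immediate feedback can be absorbed in the service time. Let
$\lambda_k=1/\E\xi_k$, $\mu_k=1/\E\eta_k$ and $\nu=(I-P^T)^{-1}\lambda$.
Operations on vectors and inequalities between them are entrywise, and
$\one=(1,\ldots,1)$.

Every network in this paper, including those with which a given network is
compared, satisfies the following hypotheses.
\begin{enumerate}
\item The network is subcritical: $\nu<\mu$.
\item The $\xi_k$ are unbounded and spread out.
\item The $\xi_k$ and $\eta_k$ are positive, and their distribution
functions have positive right derivatives at $0$, denoted by $a_k$ and
$b_k$, respectively.
\item Their moment generating functions are finite near $0$ and tend to
infinity at the abscissa of convergence.
\end{enumerate}
These are the hypotheses of \cite{Puh26}, except for the last clause, which
makes the functions $\Phi_\alpha$ below defined on all of $(0,\infty)$.
Phase--type laws satisfy 2 and 4 automatically. The queue length vector
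converges in distribution to a vector $\hat Q$, see Dai \cite{Dai}. We let
$\pi(x)=\mathbf P(\hat Q=x)$ for $x\in\Z^K$. The loads
$\rho_k=\nu_k/\mu_k=\mathbf P(\hat Q_k>0)$ are determined by $\pi$.

A tilde refers to a second network on the same stations. Two networks are
\emph{similar} if $\tilde P=P$ and, for some $c>0$ and all $k$,
$\tilde\xi_k$ and $\tilde\eta_k$ are distributed as $c\xi_k$ and $c\eta_k$.
Similar networks have the same $\pi$. The routing graph has an edge $k\to l$
if $p_{kl}>0$, and $l$ is then a \emph{successor} of $k$. A station without
successors is \emph{terminal}. Station $l$ is \emph{accessible} from $k$ if
$l=k$ or a directed path leads from $k$ to $l$. The graph is
\emph{connected} if it is so when directions are ignored.

It is convenient to think of $2K$ \emph{clocks} $\alpha$, an arrival clock
and a service clock at each station. Let
\[
\ell_k(z)=p_{k0}+\sum_lp_{kl}z_l\,,\qquad w_k(z)=\frac{\ell_k(z)}{z_k}\,.
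\]
For the arrival clock of station $k$ we put $\tau_\alpha=\xi_k$ and
$v_\alpha(z)=z_k$. For its service clock we put $\tau_\alpha=\eta_k$ and
$v_\alpha(z)=w_k(z)$. Let $W_\alpha(s)=1/\E e^{-s\tau_\alpha}$ and let
$\Phi_\alpha$ be the inverse function, which is increasing and analytic on
$(0,\infty)$. We write $F_k$ and $G_k$ for the functions $\Phi_\alpha$ of the
arrival and service clocks of station $k$, and define
\begin{equation}
\label{eq:H}
H(z)=\sum_\alpha\Phi_\alpha(v_\alpha(z))
=\sum_kF_k(z_k)+\sum_kG_k(w_k(z))\,,\qquad z\in(0,\infty)^K\,.
\end{equation}
For a set $J$ of stations, $H_J$ is obtained by replacing $G_k$ with its
positive part for $k\in J$. In the notation of \cite{Puh26}, $z=e^\theta$,
$F_k(v)=\lambda_kf_k(v-1)$, $G_k(v)=\mu_kg_k(v-1)$ and $w_k=1+h_k$.

We rely on the following result, which combines \cite[Theorem 2.1]{Puh25}
and \cite[Theorem 2.1]{Puh26}. The sequence $\hat Q/n$ obeys the large
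deviation principle (LDP) in $\R_+^K$ for rate $n$, with the lower
semicontinuous deviation function
\begin{equation}
\label{eq:V}
V(x)=\inf\int_0^TL_{J(q(t))}(\dot q(t))\,dt\,,\qquad
L_J(y)=\sup_{\theta\in\R^K}\bigl(\theta\cdot y-H_J(e^\theta)\bigr)\,.
\end{equation}
Here $J(x)=\{k:x_k=0\}$, and the infimum is over $T\ge0$ and absolutely
continuous $q:[0,T]\to\R_+^K$ with $q(0)=0$ and $q(T)=x$. The conjectures of
\cite{Puh26} about optimal trajectories are not used.

By Jensen's inequality and hypothesis 3,
\begin{equation}
\label{eq:growth}
\Phi_\alpha(v)\ge\frac{\ln v}{\E\tau_\alpha}\,,\qquad
F_k(v)\sim a_kv\,,\quad G_k(v)\sim b_kv\quad\text{as }v\to\infty\,.
\end{equation}
If $M=\max_\alpha v_\alpha(z)\vee1$, then $\ell_k(z)/M\le z_k\le M$.
Following a route to the exit gives $|\ln z|=O(1+\ln M)$. By
\eqref{eq:growth}, $H(e^\theta)\to\infty$ as $|\theta|\to\infty$. The
function $H(e^\theta)$ is strictly convex, see \cite[Lemma A.1]{Puh26}.
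Also, $H(\one)=0$ and $\nabla H(\one)=(I-P^T)(\nu-\mu)\ne0$. Hence the
\emph{energy surface}
\[
\Sigma=\{z\in(0,\infty)^K:\,H(z)=0\}
\]
is a compact connected analytic hypersurface through $\one$, on which
$\nabla H\ne0$. Being compact and analytic, it contains no line segment.

Let $V_0(x)=\max_{z\in\Sigma}x\cdot\ln z$ for $x\in\R^K$. If $x\neq 0$, the
maximum is attained at a unique point $e^\theta$, and $\nabla
V_0(x)=\theta$. The velocity $y=\nabla_\theta H(e^\theta)$ is a positive
multiple of $x$, and $L_\emptyset(y')\ge\theta\cdot y'$ for all $y'$, with
equality at $y'=y$. Thus $V_0(x)$ is the least cost of a displacement by $x$
inside the open orthant. A nonempty open cone in $(0,\infty)^K$ is called
\emph{direct} if $V=V_0$ on it.

To state the main result, we fix a routing graph and a number of phases
$m_\alpha\ge1$ for each clock. Let $\tau_\alpha$ be of phase type with
initial row vector $\beta_\alpha$, subgenerator $T_\alpha$ of order
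$m_\alpha$ and exit vector $T_\alpha^0=-T_\alpha\one$. Let $\Omega$ be the
set of subcritical parameters $(P,(\beta_\alpha,T_\alpha))$ such that $P$ has
the given graph, all $p_{k0}$ are positive, and so are the entries of
$\beta_\alpha$ and $T_\alpha^0$ and the off--diagonal entries of $T_\alpha$.
It is an open subset of an affine space and carries Lebesgue measure. It is
connected, because one can slow the arrivals down, move along a segment and
speed them up again.

\begin{theorem}
\label{the:main}
Let $K\ge3$ and let the routing graph be connected.
\begin{enumerate}
\item Suppose that every station is accessible from a station that has a
clock with $m_\alpha\ge2$. Then almost every network in $\Omega$ has the
following property. Any phase--type network with $\tilde\pi=\pi$, whatever
its routing graph and numbers of phases, is similar to it. Given a bound on
the numbers of phases of the second network, it is enough that
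$\tilde\pi=\pi$ on a finite set, which depends only on that bound and on the
first network.
\item Otherwise, every network in $\Omega$ shares $\pi$ with a continuum of
pairwise dissimilar networks in $\Omega$.
\end{enumerate}
\end{theorem}

The next theorem concerns general laws. We say that two stations
\emph{interact} if one is a successor of the other or both are successors of
a third. A \emph{terminal pair} consists of two stations, each of which is
the only successor of the other. A clock is \emph{free} if infinitely many
moments of $\tau_\alpha$ are algebraically independent over the field
generated by the moments of the other clocks. This is a generic property,
see Remark \ref{re:free}.

\begin{theorem}
\label{the:general}
Let $K\ge3$. Suppose that a network with all $p_{k0}>0$ has a direct cone,
and that $\tilde V=V$ on a nonempty open subset of that cone. Assume one of
the following:
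\begin{enumerate}
\item[(a)] every station belongs to a set of three stations, no two of which
interact in either network;
\item[(b)] the first network has free clocks at two different stations.
\end{enumerate}
Then $\tilde P=P$ and $\tilde H=cH$ for some $c>0$. If, in addition, the
loads agree and there is no terminal pair, then $\tilde\xi_k$ and
$\tilde\eta_k$ are distributed as $\xi_k/c$ and $\eta_k/c$ at every
nonterminal station. In particular, under the same assumptions, if the graph
is strongly connected and $\tilde\pi=\pi$, then the networks are similar.
\end{theorem}

Condition (a) holds if each station interacts with at most $d$ others in
each network and $K\ge4d+3$. The last theorem supplies direct cones.

\begin{theorem}
\label{the:cone}
Let the routing graph be connected and all $p_{k0}$ be positive. Suppose
that each $\xi_k$ is exponential or has coefficient of variation greater
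than one, and that each $\eta_k$ is exponential or has coefficient of
variation less than one. Suppose also that every station is accessible from
a station with a nonexponential clock. Then the $\eta_k$ can be rescaled so
that the network is subcritical and has a direct cone. The suitable vectors
of scale factors contain a nonempty open set.
\end{theorem}

\section{Direct trajectories}
\label{sec:direct}

Let $e(z)=z-\ell(z)=(I-P)(z-\one)$ and
\[
\Pi(z)=\{z':\,e(z')\ge0\,,\ z'\le z\}\,.
\]
Since $e(z')\ge0$ implies $z'\ge\one$, this polytope is compact. If
$z'\in\Pi(z)$, then lowering $z_k'$ to $\ell_k(z')$ gives another point of
$\Pi(z)$.

The first lemma attaches conserved momenta to an arbitrary trajectory,
optimal or not. The telescoping in its proof is that of
\cite[Lemma 5.1]{Puh26}.

\begin{lemma}
\label{le:lower}
If $e(z)\ge0$ and $H\le0$ on $\Pi(z)$, then $V(x)\ge x\cdot\ln z$ for all
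$x\in\R_+^K$.
\end{lemma}

\begin{proof}
Let $q$ lead from $0$ to $x$ in time $T$ and let $\epsilon\in(0,1)$. Put
$t_0=T$ and $z^0=z$. Given $t_j$ and $z^j$, let $t_{j+1}$ be the largest
$t\le t_j$ such that $q_k(t)=0$ for some $k$ with $e_k(z^j)\ge\epsilon$.
Obtain $z^{j+1}$ by lowering one such coordinate $z_k^j$ to $\ell_k(z^j)$.
If there is no such $t$, put $t_{j+1}=0$ and stop. The $z^j$ stay in
$\Pi(z)$, so the procedure does stop.

On $(t_{j+1},t_j)$ every empty station $k$ has $w_k(z^j)>1-\epsilon$.
Therefore $H_{J(q(t))}(z^j)\le\delta$, where
$\delta=\sum_k|G_k(1-\epsilon)|$. By \eqref{eq:V}, the cost of $q$ is at
least
\[
\sum_j\bigl(q(t_j)-q(t_{j+1})\bigr)\cdot\ln z^j-\delta T
=x\cdot\ln z-\delta T\,.
\]
The equality holds because a coordinate of $z^j$ changes only when the
corresponding queue is empty. Let $\epsilon\to0$.
\end{proof}

We need another form of $H$. With the quotients extended by continuity, let
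\[
\nu(z)=(I-P^T)^{-1}\Bigl(\frac{F_l(z_l)}{z_l-1}\Bigr)_{l=1}^K\,,\qquad
\mu_k(z)=\frac{1}{z_k}\,\frac{G_k(w_k(z))}{w_k(z)-1}\,.
\]
Since $z-\one=(I-P)^{-1}e(z)$ and $w_k-1=-e_k/z_k$,
\begin{equation}
\label{eq:form}
H(z)=\sum_k\bigl(\nu_k(z)-\mu_k(z)\bigr)e_k(z)\,.
\end{equation}
As $\nu(\one)=\nu<\mu=\mu(\one)$, it follows that
\begin{equation}
\label{eq:near1}
H(z)<0\quad\text{if $z$ is close to $\one$, $e(z)\ge0$ and $z\ne\one$.}
\end{equation}

\begin{lemma}
\label{le:cone}
Suppose that a point $z^\ast$ satisfies
\begin{equation}
\label{eq:D}
e(z^\ast)>0\,,\qquad H(z^\ast)=0\,,\qquad
H<0\ \text{ on }\ \Pi(z^\ast)\setminus\{\one,z^\ast\}\,.
\end{equation}
\begin{enumerate}
\item We have $\nabla H(z^\ast)>0$ and $V(x)\ge x\cdot\ln z^\ast$. Equality
holds on the ray through $(z_k^\ast\partial_kH(z^\ast))_{k}$. The inequality
is strict for nonzero $x$ on the boundary of $\R_+^K$.
\item Every point of $\Sigma$ close to $z^\ast$ satisfies \eqref{eq:D}. The
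same is true on the new energy surface if $P$ is changed slightly and the
$\Phi_\alpha$ are changed slightly in $C^1$ on compact sets.
\end{enumerate}
In particular, the network has a direct cone.
\end{lemma}

\begin{proof}
Let $z^{[k]}$ be $z^\ast$ with the $k$th coordinate lowered to
$\ell_k(z^\ast)$. As $z^\ast>\one$ and $K\ge2$, this point differs from
$\one$, so $H(z^{[k]})<0$. Convexity in $\ln z_k$ gives
$\partial_kH(z^\ast)>0$. The lower bound is Lemma \ref{le:lower}, and on the
stated ray $V(x)\le V_0(x)=x\cdot\ln z^\ast$.

We have $H<0$ on $\Pi(z^{[k]})\setminus\{\one\}$. By \eqref{eq:near1} and
compactness, $H\le0$ on $\Pi(z')$ for
$z'=\one+(1+\epsilon)(z^{[k]}-\one)$ and small $\epsilon>0$. If $x_k=0$ and
$x\ne0$, then Lemma \ref{le:lower} yields
$V(x)\ge x\cdot\ln z'>x\cdot\ln z^\ast$.

For part 2, the perturbed polytope lies in a small neighbourhood of
$\Pi(z^\ast)$. Near $\one$ we use \eqref{eq:form}. Near $z^\ast$ the
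Hamiltonian increases strictly in each coordinate. Elsewhere it is negative
and bounded away from zero. All three properties survive the perturbations.
Finally, the rays of part 1 for the points of $\Sigma$ near $z^\ast$ fill an
open cone.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:cone}]
We find scale factors for which \eqref{eq:D} holds. If $c_\alpha$ is the
coefficient of variation of $\tau_\alpha$, then
\[
\frac{\Phi_\alpha(v)}{v-1}=\frac1{\E\tau_\alpha}
\Bigl(1+\frac{c_\alpha^2-1}{2}\,(v-1)+O((v-1)^2)\Bigr)\,.
\]
For an exponential law the quotient is constant. We also have
$\partial_k\mu_k(\one)=-\mu_k(1+c_\alpha^2)/2$, where $\alpha$ is the service
clock of $k$. Hence there is $\gamma>1$, independent of the scale factors,
such that the following holds on $[1,\gamma]^K$.
\begin{itemize}
\item The function $\nu_k(z)$ is nondecreasing in every variable. Its
derivative in $z_l$ is positive if $\xi_l$ is nonexponential and $k$ is
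accessible from $l$.
\item The function $\mu_k(z)$ is nonincreasing in every variable. Its
derivative in $z_l$ is negative if $l=k$, or if $\eta_k$ is nonexponential
and $l$ is a successor of $k$.
\end{itemize}
Let $z^\ast=\gamma\one$, so that $e_k(z^\ast)=(\gamma-1)p_{k0}>0$. We first
scale the $\eta_k$ so that $\mu(z^\ast)=\nu(z^\ast)$. By monotonicity the
network is subcritical. By \eqref{eq:form}, $H(z^\ast)=0$,
$\nabla H(z^\ast)>0$ and $H\le0$ on $\Pi(z^\ast)$. It remains to remove the
unwanted zeros.

Let $z\in\Pi(z^\ast)$ be a zero of $H$ and let
$S=\{k:\nu_k(z)=\mu_k(z)\}$. For $k\in S$ we have $z_k=\gamma$ and
$\mu_k(z)=\nu_k(z^\ast)$. For $k\notin S$ we have $e_k(z)=0$, and hence
$z_k<\gamma$. These equations determine $z$, which we denote by $z^S$. Strict
monotonicity gives two more properties.
\begin{itemize}
\item[(i)] If $k\in S$ and $\eta_k$ is nonexponential, then $S$ contains the
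successors of $k$.
\item[(ii)] If $k\notin S$ and $\xi_k$ is nonexponential, then no station of
$S$ is accessible from $k$, so that $z_k^S=1$.
\end{itemize}
Let $\mathcal S$ be the collection of nonempty proper sets $S$ that arise in
this way. We claim that there is $g\in\R^K$ with
\begin{equation}
\label{eq:g}
g\cdot e(z^\ast)=0\,,\qquad g\cdot e(z^S)>0\quad\text{for all }S\in\mathcal S\,.
\end{equation}

Suppose not. The vectors $e(z^S)$ are nonnegative and nonzero, so Gordan's
theorem of the alternative gives $e(z^\ast)=\sum_Sc_Se(z^S)$, where $c_S>0$
and $S$ runs over a subcollection of $\mathcal S$. We consider only the sets
of that subcollection, and put $c(k)=\sum_{S\ni k}c_S$. For $k\in S$ we have
$e_k(z^S)\ge e_k(z^\ast)$, with equality exactly when $S$ contains the
successors of $k$. Therefore $c(k)\le1$, with equality exactly when every
set that contains $k$ contains its successors.

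Consequently, if $c(k)=1$ and $k\to l$, then $c(l)=1$, and $k$ and $l$ belong
to the same sets. By (i), $c(k)=1$ if $\eta_k$ is nonexponential. By (ii)
and the identity $z^\ast-\one=\sum_Sc_S(z^S-\one)$, the same holds if $\xi_k$
is nonexponential. The accessibility assumption now gives $c(k)=1$ for all
$k$. As the graph is connected, every set contains all the stations. This
contradiction proves \eqref{eq:g}.

Multiply the speed of server $k$ by $1+\epsilon g_k/\nu_k(z^\ast)$. This adds
$-\epsilon\sum_kg_k\mu_k(z)e_k(z)/\nu_k(z^\ast)$ to $H(z)$. By \eqref{eq:g},
the added term vanishes at $z^\ast$ and is negative in a fixed neighbourhood
of each $z^S$, $S\in\mathcal S$. For small $\epsilon>0$, the rest of
$\Pi(z^\ast)$ is handled as in the proof of Lemma \ref{le:cone}. Thus
\eqref{eq:D} holds, and Lemma \ref{le:cone} completes the proof.
\end{proof}

\begin{remark}
\label{re:free}
Take distinct points $t_n\in[1,2]$ and independent $\epsilon_n$, uniform on
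$[0,\epsilon2^{-n}]$. Replace the law $\Lambda$ of a clock with
$(1-\sum_n\epsilon_n)\Lambda+\sum_n\epsilon_n\delta_{t_n}$. Any finite number
of its moments then have a joint density. If this is done independently for
two clocks, both are almost surely free. For small $\epsilon$, condition
\eqref{eq:D} is preserved. Hence case (b) of Theorem \ref{the:general} occurs
for every connected routing graph with $K\ge3$.
\end{remark}

\section{General laws}
\label{sec:general}

In this section we prove Theorem \ref{the:general}. The first step is the
usual Hamilton--Jacobi equation.

\begin{lemma}
\label{le:HJ}
If $V$ is differentiable at $x>0$, then $e^{\nabla V(x)}\in\Sigma$.
\end{lemma}

\begin{proof}
For small $y$ we have $V(x+y)\le V(x)+V_0(y)$. Cutting a trajectory where it
last enters a small ball about $x$ gives
$V(x)\ge\inf_{|y|=r}(V(x-y)+V_0(y))$. Hence $\nabla V(x)\cdot y\le V_0(y)$
for all $y$, with equality for some unit vector. This means that
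$\nabla V(x)$ lies on the boundary of the convex body with support function
$V_0$.
\end{proof}

In case (b) we also need a variant of Abel's method of elimination, see
Pereira and Pirio \cite{PP}. Let $\F$ be the field of fractions of a ring of
real formal power series in finitely many variables. For nonconstant
$v\in\F$, let $\F_v=\{\phi\in\F:d\phi\wedge dv=0\}$. The next lemma is proved
in Appendix \ref{app:abel}.

\begin{lemma}
\label{le:abel}
Let $v_1,\ldots,v_d\in\F$ be nonconstant and let
$\kappa\in\F\setminus\F_{v_1}$. Then the $\phi\in\F_{v_1}$ with
$\kappa\phi\in\F_{v_1}+\ldots+\F_{v_d}$ form a finite dimensional real vector
space.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{the:general}]
On an open set, $\tilde V=V_0$. The points $e^{\nabla V_0}$ fill an open piece
of $\Sigma$, on which $\tilde H=0$ by Lemma \ref{le:HJ}. By analyticity,
$\tilde H=0$ on all of $\Sigma$. We work with power series at $z=\one$, where
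$H$ can be taken as one of the coordinates. Thus $H$ divides $\tilde H$.

Let $\mathcal W$ be the space of sums of formal power series, each in one of
the variables $v_\alpha-1$ or $\tilde v_\alpha-1$. We claim that
\begin{equation}
\label{eq:claim}
\begin{gathered}
\text{if $\kappa H^n\in\mathcal W$, $n\ge1$ and $H$ does not divide $\kappa$,}\\
\text{then $n=1$ and $\kappa$ is constant modulo $H$.}
\end{gathered}
\end{equation}
Applied to $\tilde H$, the claim gives $c$ such that $H^2$ divides
$\tilde H-cH$. Applied to $\tilde H-cH$, it shows that this series is zero.
So $\tilde H=cH$ everywhere, and $c>0$ because both Hamiltonians tend to
infinity.

\emph{Proof of \eqref{eq:claim} in case (a).} Since $\ln\Sigma$ has normals
in all directions, no $\partial_iH$ vanishes modulo $H$. If $i$ and $j$
interact in neither network, then $\partial_i\partial_j$ annihilates
$\mathcal W$, which contains $H$. If $n\ge2$, this gives
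$n(n-1)\kappa\,\partial_iH\,\partial_jH\equiv0$ modulo $H$, which is
impossible. If $n=1$, it gives
$\partial_i\kappa/\partial_iH\equiv-\partial_j\kappa/\partial_jH$. Going
round a triple of stations shows that $\partial_i\kappa\equiv0$ for every
$i$, as required.

\emph{Proof of \eqref{eq:claim} in case (b).} Let $\F$ be the field of
fractions of the formal power series modulo $H$. All $v_\alpha$ and
$\tilde v_\alpha$ are nonconstant in $\F$, as their level sets are
hyperplanes. Let $\alpha$ and $\alpha'$ be the two free clocks. Since they
belong to different stations and all $p_{k0}>0$, the functions $v_\alpha$ and
$v_{\alpha'}$ have at most one level hyperplane in common. If
$dv_\alpha\wedge dv_{\alpha'}$ vanished on $\Sigma$, then $\Sigma$ would
contain an open piece of the intersection of two level hyperplanes. That
piece would have dimension $K-2\ge1$, while $\Sigma$ contains no segment.
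Hence $\F_{v_\alpha}\cap\F_{v_{\alpha'}}=\R$.

We now differentiate with respect to transcendental constants, a standard
device of differential algebra. Let $\mathbb K$ be the field generated by the
entries of $P$ and $\tilde P$ and by the moments of the clocks other than
$\alpha$. The Taylor coefficients of $\Phi_\alpha$ at $1$ generate the same
field as the moments of $\tau_\alpha$. So infinitely many of them are
algebraically independent over $\mathbb K$. Partial differentiation with
respect to each of these extends to a derivation of the field $\R$ that
vanishes on $\mathbb K$. Let $\mathcal D_\alpha$ be the resulting family of
derivations, acting on power series coefficientwise. Each
$D\in\mathcal D_\alpha$ preserves $\mathcal W$. The series $DH$ are power
series in $v_\alpha-1$ and are linearly independent, also modulo $H$. Define
$\mathcal D_{\alpha'}$ likewise.

For $D_1,\ldots,D_n\in\mathcal D_\alpha\cup\mathcal D_{\alpha'}$,
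\[
D_1\cdots D_n(\kappa H^n)\equiv n!\,\kappa\,(D_1H)\cdots(D_nH)\pmod H\,,
\]
and the left side belongs to $\mathcal W$. Fix $D_2,\ldots,D_n$ and let $D_1$
run over $\mathcal D_\alpha$. Lemma \ref{le:abel} shows that
$\kappa\,(D_2H)\cdots(D_nH)$ belongs to $\F_{v_\alpha}$. In the same way it
belongs to $\F_{v_{\alpha'}}$, so it is a nonzero constant. If $n\ge2$, this
cannot hold for two different $D_2\in\mathcal D_\alpha$. This proves
\eqref{eq:claim}.

\emph{The routing matrix.} We change the unit of time in the second network
so that $c=1$. By \eqref{eq:growth}, $z_kH(z)\to b_k\ell_k(z)$ as $z_k\to0$
with the other coordinates fixed. Hence
$\tilde b_k\tilde\ell_k=b_k\ell_k$. As $\ell_k(\one)=\tilde\ell_k(\one)=1$, we
obtain $\tilde P=P$.

\emph{The laws.} The equality of the gradients at $\one$ gives
$\mu-\nu=\tilde\mu-\tilde\nu$. If the loads agree, then $\mu=\tilde\mu$. The
rest follows the pattern of the Darmois--Skitovich theorem. By \eqref{eq:H},
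the sum of $(G_k-\tilde G_k)(w_k)$ over nonterminal $k$ is a sum of functions
of one coordinate each. Suppose that not all of these differences vanish.
Let $n\ge2$ be their least order of vanishing at $1$, let $g_k$ be their
Taylor coefficients of order $n$, and put $g_k=0$ for terminal $k$. The
linear part of $w_k-1$ is $-e_k$. With $R=I-P$, the vanishing of the mixed
derivatives yields
\[
\sum_kg_kR_{ki}R_{kj}\,e_k^{\,n-2}=0\qquad\text{for }i\ne j\,.
\]
The $e_k$ are independent variables. So, if $n\ge3$, then $g_kp_{kj}=0$ for
all $k$ and $j$, and $g=0$, a contradiction.

If $n=2$, then $R^T\mathrm{diag}(g)R$ is a diagonal matrix
$\mathrm{diag}(d)$, that is, $g_kR_{kl}=(R^{-1})_{lk}d_l$ for all $k,l$. In
particular, $g_l$ and $d_l$ have the same sign. It follows that if $g_l\ne0$
and $k\ne l$ is accessible from $l$, then $p_{kl}>0$ and $g_kg_l<0$. Choose
$l$ with $g_l\ne0$. There is at least one such $k$, because $l$ is
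nonterminal. Two such stations would be accessible from each other through
$l$, which would give three numbers with pairwise opposite signs. Hence
there is exactly one, and it forms a terminal pair with $l$. This has been
excluded.

Thus $G_k=\tilde G_k$ for nonterminal $k$. Varying only $z_k$ in the identity
$H=\tilde H$ then gives $F_k=\tilde F_k$ for those $k$. These functions
determine the Laplace transforms. Finally, a strongly connected graph with
$K\ge3$ has no terminal stations or pairs.
\end{proof}

\begin{remark}
The two laws of a terminal station enter $H$ only through the sum
$F_k(z_k)+G_k(1/z_k)$. Theorem \ref{the:main} does separate them, by passing
to complex $z$.
\end{remark}

\section{Phase--type laws}
\label{sec:phase}

A Laurent polynomial $B(z)=\sum_yB_yz^y$ acts on functions on $\Z^K$ by
$(B\pi)(x)=\sum_yB_y\pi(x-y)$. We say that $B$ \emph{annihilates} $\pi$ if
$(B\pi)(x)=0$ whenever $\min_kx_k$ is large enough. Such polynomials form an
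ideal. As in Prony's method for sums of exponentials, this ideal is what we
extract from $\pi$.

For a phase--type network, the queue lengths and the phases of all the clocks
form a Markov chain, an idle server holding the initial phase of its next
service. Let $\boldsymbol\pi(x)$ be the row vector of stationary
probabilities at queue length $x$. Introduce the Kronecker sum
\[
A(z)=\bigoplus_\alpha\bigl(T_\alpha+v_\alpha(z)T_\alpha^0\beta_\alpha\bigr)
=\sum_yA_yz^y\,,\qquad\Delta(z)=\det A(z)\,.
\]
For $x\ge2\one$, the balance equations read
$\sum_y\boldsymbol\pi(x-y)A_y=0$. Multiplying by the adjugate of $A$ and
summing over the phases shows that $\Delta$ annihilates $\pi$. Moreover, the
degrees of $\Delta$ and the required size of $\min_kx_k$ are bounded in terms
of $K$ and the numbers of phases.

The next lemma is the link between large deviations and this algebraic
structure.

\begin{lemma}
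\label{le:full}
Under the assumptions of part 1 of Theorem \ref{the:main}, for almost every
network in $\Omega$, no nonzero polynomial in $z_1,\ldots,z_{K-1}$
annihilates $\pi$.
\end{lemma}

\begin{proof}
We first exhibit one such network. For each clock with $m_\alpha\ge2$, take
an interarrival law close to a hyperexponential one or a service law close
to an Erlang one. The proof of Theorem \ref{the:cone} then gives a network in
$\Omega$ and a point $z^\ast$ that satisfy \eqref{eq:D}.

Let $B$ annihilate $\pi$ and let $z\in\Sigma$ be close to $z^\ast$. With
$|x|=\sum_kx_k$, consider the power series
\[
\varphi(t)=\sum_x\pi(x)z^xt^{|x|}\,.
\]
By Lemma \ref{le:cone}, the maximum of $x\cdot\ln z-V(x)$ over the simplex
$|x|=1$ is zero. The two bounds of the LDP show that the radius of
convergence is $1$. By Pringsheim's theorem, $t=1$ is a singular point of
$\varphi$.

By the same lemma and lower semicontinuity, $x\cdot\ln z-V(x)$ has a negative
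maximum over a closed neighbourhood of the boundary of the simplex. Hence,
for any $M$, the part of the series with $\min_kx_k\le M$ has radius of
convergence greater than $1$. For $0<|t|<1$,
\[
B(tz)\varphi(t)=\sum_x(B\pi)(x)z^xt^{|x|}\,.
\]
The nonzero terms on the right involve only values of $\pi$ within a bounded
distance of the boundary. So the right side is analytic at $t=1$, which
forces $B(z)=0$. Thus $B$ vanishes on an open piece of $\Sigma$. As
$\partial_KH(z^\ast)>0$, that piece is a graph over an open set of
$(z_1,\ldots,z_{K-1})$. If $B$ does not involve $z_K$, then $B=0$.

For each $n$, consider the linear map that takes a polynomial $B$ in
$z_1,\ldots,z_{K-1}$ of degree at most $n$ to the values $(B\pi)(x)$,
$x\ge n\one$. It is injective for the network just constructed, so one of its
maximal minors is nonzero there. That minor is a polynomial in finitely many
values of $\pi$. By Lemma \ref{le:analytic}, it is a real analytic function on
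the connected set $\Omega$, and so is nonzero almost everywhere. It remains to
take the union of the exceptional sets over $n$.
\end{proof}

\begin{remark}
In particular, for almost every such network $\pi$ is not a finite linear
combination of product--geometric terms, even far from the boundary. Such a
combination is annihilated by a polynomial in $z_1$ alone.
\end{remark}

The following theorem is proved in Appendix \ref{app:rigid}.

\begin{theorem}
\label{the:rigid}
Let $K\ge3$. For almost every network in $\Omega$, the hypersurface
$\{\Delta=0\}$ in $(\C\setminus\{0\})^K$ is irreducible, and any phase--type
network whose determinant $\tilde\Delta$ vanishes on it is similar to the
given one.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{the:main}]
Take a network for which the conclusions of Lemma \ref{le:full} and Theorem
\ref{the:rigid} hold. If $\tilde\pi=\pi$, then both $\Delta$ and
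$\tilde\Delta$ annihilate $\pi$. Were $\tilde\Delta$ not to vanish on the
irreducible hypersurface $\{\Delta=0\}$, the two Laurent polynomials would be
coprime. Eliminating $z_K$ would give a nonzero annihilating polynomial in
the other variables, contrary to Lemma \ref{le:full}. So Theorem
\ref{the:rigid} applies.

Given a bound on the numbers of phases, $\tilde\Delta$ belongs to a fixed
finite dimensional space, and $(\tilde\Delta\tilde\pi)(x)=0$ for
$x\ge M\one$ with a fixed $M$. On that space, finitely many of the linear
forms $B\mapsto(B\pi)(x)$, $x\ge M\one$, span all of them. They involve
finitely many values of $\pi$. If $\tilde\pi$ has the same values, then
$\tilde\Delta$ annihilates $\pi$, which is all that was used. This proves
part 1.

For part 2, let $U\ne\emptyset$ be the set of stations that are not
accessible from any station with a clock of order $m_\alpha\ge2$. No edge
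enters $U$ from the other stations, so $U$ is a Jackson network. Start it in
equilibrium, with the other stations empty. The streams from $k\in U$ to
$l\notin U$ are independent Poisson processes of rates $\nu_kp_{kl}$, and
their past is independent of the current state of $U$, see Kelly
\cite[Section 2.4]{Kel}. Letting time go to infinity shows that $\pi$ depends
on the parameters of $U$ only through these rates and the loads.

Pick $k\in U$ and $\epsilon>0$. Add $\epsilon\nu_k$ to $\lambda_k$, multiply
$\mu_k$ by $1+\epsilon$ and divide $p_{k1},\ldots,p_{kK}$ by $1+\epsilon$.
Then $\nu_k$ is multiplied by $1+\epsilon$, while all loads and all flows
between stations are unchanged. So $\pi$ is unchanged. The resulting networks
belong to $\Omega$ and are pairwise dissimilar, because the other service
rates stay fixed.
\end{proof}

\section{Some open questions}
\label{sec:open}

Theorem \ref{the:main} does not describe its exceptional set, and it gives no
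estimate of how many observations a reconstruction would need. Both rigidity
arguments use $K\ge3$, so two station networks are not covered. Neither are
stations without exogenous arrivals.

For general laws, some assumption such as the existence of a direct cone is
needed if only $V$ is known, as Jackson networks show. We conjecture that the
cone is unnecessary for generic laws when all of $\pi$ is known. The proof of
Lemma \ref{le:full} does not extend as it stands, because the recurrences
then have infinite range.

\appendix

\section{Proof of Theorem \ref{the:rigid}}
\label{app:rigid}

We have
$\det(sI-T_\alpha-vT_\alpha^0\beta_\alpha)=d_\alpha(s)-v\,n_\alpha(s)$, where
$d_\alpha$ is monic of degree $m_\alpha$, $n_\alpha$ has degree $m_\alpha-1$
and $W_\alpha=d_\alpha/n_\alpha$. Let
\begin{align*}
X&=\{(z,s)\in(\C\setminus\{0\})^K\times\C^{2K}:\,
d_\alpha(s_\alpha)=v_\alpha(z)n_\alpha(s_\alpha)\text{ for all }\alpha\}\,,\\
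Z&=\{(z,s)\in X:\,\textstyle\sum_\alpha s_\alpha=0\}\,.
\end{align*}
The eigenvalues of a Kronecker sum are the sums of the eigenvalues, so $Z$
projects onto $\{\Delta=0\}$. It contains the point $o=(\one,0)$. We write
$s_k$ and $u_k$ for the roots $s_\alpha$ of the arrival and service clocks of
station $k$.

Every root is $O(1+|v_\alpha|)$. By hypothesis 3, $W_\alpha$ has a simple
pole at infinity. Hence, as $v_\alpha\to\infty$, all the roots but one stay
bounded. The \emph{large} root is holomorphic in $v_\alpha$ and satisfies
\begin{equation}
\label{eq:large}
s_k=a_kz_k+O(1)\quad\text{or}\quad u_k=b_kw_k+O(1)\,,
\end{equation}
as the case may be. These facts hold for the second network too.

\subsection*{Generic properties}

The level sets of $v_\alpha$ form a pencil of hyperplanes in the complex
projective space $\mathbb P^K$. Since all $p_{k0}>0$, two clocks have the same
pencil only if they belong to the same terminal station. A \emph{branch
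hyperplane} of $\alpha$ is one on which $v_\alpha$ equals a critical value of
$W_\alpha:\mathbb P^1\to\mathbb P^1$.

If the station of $\alpha$ is nonterminal, let $Y_\alpha=\mathbb P^1$ and
$y_\alpha=s_\alpha$. If it is a terminal station $k$, let
$y_\alpha=(s_k,u_k)$ and let $Y_\alpha$ be the fibre product of the
$s_k$--sphere and the $u_k$--sphere over the $z_k$--sphere. In both cases
$y_\alpha$ maps $X$ to $Y_\alpha$, and $v_\alpha$ is a function on $Y_\alpha$.

\begin{lemma}
\label{le:generic}
Almost every network in $\Omega$ has the following properties.
\begin{enumerate}
\item The polynomials $d_\alpha$ and $n_\alpha$ are coprime, and $0$ and
$\infty$ are not critical values of $W_\alpha$.
\item A branch hyperplane of one clock is not a branch hyperplane of another,
and belongs to none of the pencils except its own.
\item Each $Y_\alpha$ is a connected compact Riemann surface on which
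$v_\alpha$ has simple poles. The variety $Z$ is irreducible, and all but
finitely many fibres of $y_\alpha:Z\to Y_\alpha$ are nonempty and irreducible.
\item No row $(p_{kl})_{l\ne k}$ is a nonzero multiple of $(a_l)_{l\ne k}$.
For every edge $k\to l$,
\[
p_{k0}\sum_{j\ne k,l}a_j\ne p_{kl}\,b_l\sum_{j\ne k,l}p_{lj}\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Property 1 is the nonvanishing of polynomials in the parameters, and it holds
for mixtures of distinct exponential laws. Given $c\in\C$, the discriminant
of $d_\alpha-c\,n_\alpha$ is not identically zero either. Indeed, for
$T_\alpha=-\mathrm{diag}(t_i)$ and $\beta_\alpha=(1,0,\ldots,0)$, this
polynomial is $(s+(1-c)t_1)\prod_{i>1}(s+t_i)$. Given $P$ and the other
clocks, property 2 forbids finitely many critical values of $W_\alpha$, so it
follows from Fubini's theorem. Since $K\ge3$, property 4 holds for almost all
speeds of the arrival clocks.

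Assume properties 1 and 2. We use the fact that connected branched covers of
$\mathbb P^1$ with pairwise disjoint branch loci have a smooth connected fibre
product. (The Galois closure of one cover and that of the remaining ones have
an unramified, hence trivial, intersection.) This gives the assertion about
$Y_\alpha$.

The fibre $X_y$ of $y_\alpha:X\to Y_\alpha$ is a finite flat cover of the part
of a hyperplane $\Lambda$ that lies in $(\C\setminus\{0\})^K$. It is obtained
by adjoining the roots of the clocks with other pencils. For all but finitely
many $y$, the hyperplane $\Lambda$ is in none of those pencils, and their
branch hyperplanes meet $\Lambda$ in distinct subspaces. To see the latter,
note that if two hyperplanes have the same trace on two members of a pencil,
then they belong to that pencil, contrary to property 2. On a general line in
$\Lambda$, each of the relevant functions $v_{\alpha'}$ has degree one, and
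the covers have disjoint branch loci. So the cover is irreducible over that
line, and therefore $X_y$ is irreducible. The same argument with a general
line in $\mathbb P^K$ shows that $X$ is irreducible.

Multiplying each $T_\alpha$ by $c_\alpha$ multiplies $s_\alpha$ by $c_\alpha$.
It preserves properties 1 and 2, and amounts to replacing $Z$ with the section
$\sum_\alpha c_\alpha s_\alpha=0$ of the same $X$. Bertini's theorem
\cite[Theorem 3.3.1]{Laz} states that, for a morphism from an irreducible
variety to a projective space with image of dimension at least two, the
preimage of a general hyperplane is irreducible. We apply it to the map
$(z,s)\mapsto[s]\in\mathbb P^{2K-1}$. For general $y$ this map is injective on
$X_y$, because $s$ determines $z$ and $s_\alpha$ is a nonzero constant. As
$\dim X_y=K-1\ge2$, the theorem applies to $X_y$, and also to
$X\setminus\{o\}$. The point $o$ is not a component of the hypersurface $Z$.

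Irreducibility is a constructible condition in algebraic families. Thus the
section of $X_y$ is irreducible for $(y,c)$ in a nonempty Zariski open set.
Hence property 3 holds for almost every $c$, and Fubini's theorem applies once
more.
\end{proof}

We fix a network with these properties. Then $\{\Delta=0\}$ is irreducible.
Let $\tilde\Delta$ vanish on it. We delete the phases of the second network
that cannot be reached, so that $\tilde A(\one)$ is an irreducible generator
and has $0$ as a simple eigenvalue.

At each point of $Z$ there are roots $\tilde s_\alpha$ for the second network
with $\sum_\alpha\tilde s_\alpha=0$. They are unique on the Zariski open set
where $0$ is a simple eigenvalue of $\tilde A(z)$, and this set contains $o$.
Therefore the $\tilde s_\alpha$ are rational functions on $Z$. They tend to
zero at $o$ and satisfy
\begin{equation}
\label{eq:tilde}
\tilde W_\alpha(\tilde s_\alpha)=\tilde v_\alpha\,,\qquad
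\sum_k(\tilde s_k+\tilde u_k)=0=\sum_k(s_k+u_k)\,.
\end{equation}
If $\tilde v_\alpha=v_\alpha$, then $\tilde s_\alpha$ takes finitely many
values on each fibre of $y_\alpha$. By property 3 it is constant on the
general fibre, so it is a meromorphic function on $Y_\alpha$. Its poles lie
among those of $v_\alpha$ and are simple.

We compare poles along sequences in $Z$, all of which are obtained as follows.
The point $z$ depends holomorphically on a parameter, and on $t\to\infty$.
Some roots are selected holomorphically, the remaining ones are bounded, and
$t^{-1}\sum_\alpha s_\alpha$ tends locally uniformly to a nonconstant affine
function $h$ of the parameter. The product of $t^{-1}\sum_\alpha s_\alpha$
over all choices of the remaining roots is holomorphic and tends to a power of
$h$. By Hurwitz's theorem, every zero of $h$ is a limit of parameter values
that give points of $Z$. If need be, we move these points slightly so that the
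$\tilde s_\alpha$ are defined at them.

\subsection*{The interarrival laws}

For the arrival clock $\alpha$ of each station $k$ we have
$\tilde v_\alpha=v_\alpha=z_k$. Choose a pole $y_k^0\in Y_\alpha$ of $z_k$, and
let $c_k$ and $\tilde c_k$ be the values of $s_k/z_k$ and $\tilde s_k/z_k$
there. Thus $c_k=a_k$ if $s_k$ is the large root, and $c_k=0$ otherwise.
Suppose that at least two of the $c_k$ are nonzero.

Put $z=t\zeta$, where $\zeta$ has nonzero entries, and select the branches
near the $y_k^0$. All $w_k$ and $\tilde w_k$ are bounded, hence so are the
$u_k$ and $\tilde u_k$, and $h(\zeta)=c\cdot\zeta$. Dividing \eqref{eq:tilde}
by $t$ shows that $c\cdot\zeta=0$ implies $\tilde c\cdot\zeta=0$. Vectors with
nonzero entries are dense in the hyperplane $c\cdot\zeta=0$. Hence
$\tilde c=\kappa c$ for some $\kappa$.

Start with a choice in which all the $s_k$ are large, and then change one of
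the $y_k^0$ arbitrarily. As $K\ge3$, at least two nonzero entries remain, and
$\kappa$ does not change. So $\tilde s_k-\kappa s_k$ has no poles on
$Y_\alpha$. It vanishes at $o$, hence $\tilde s_k=\kappa s_k$ for all $k$.
Thus $\tilde W_\alpha(\kappa s)=W_\alpha(s)$ for all arrival clocks.
Differentiating at zero gives $\kappa>0$, and we change the unit of time in
the second network so that $\kappa=1$. The interarrival laws now agree, and
\begin{equation}
\label{eq:delta}
\sum_k(\tilde u_k-u_k)=0\quad\text{on }Z\,.
\end{equation}

\subsection*{The routing matrix}

Fix $k$, let $\alpha$ be its service clock, and let $y^0\in Y_\alpha$ be a
pole of $w_k$. Let $c\in\{0,b_k\}$ be the value of $u_k/w_k$ at $y^0$. The
vectors $\zeta$, $a$, $p_k$ and $\tilde p_k$ are now indexed by $l\ne k$. Put
\begin{equation}
\label{eq:seq}
z_l=t\zeta_l\quad(l\ne k)\,,\qquad z_k=\ell_k(z)/t\,,
\end{equation}
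so that $w_k=t$. We require that all $\zeta_l\ne0$ and, for nonterminal $k$,
that $p_k\cdot\zeta\ne0$. Select the branch near $y^0$ and the large roots
$s_l$, $l\ne k$. Then $z_k$ is bounded, as are $w_l$ and $\tilde w_l$ for
$l\ne k$, and $h(\zeta)=c+a\cdot\zeta$. By property 4 and $K\ge3$, the
admissible $\zeta$ are dense in $\{h=0\}$. By \eqref{eq:delta},
\begin{equation}
\label{eq:bounded}
\tilde u_k-u_k\ \text{ is bounded along the resulting sequences.}
\end{equation}

Take $y^0$ with $c=b_k$. Then $u_k$ is unbounded, so $\tilde u_k$ is a large
root as well. By \eqref{eq:large},
\begin{equation}
\label{eq:ratio}
\lim\frac{\tilde b_k\tilde\ell_k(z)}{b_k\ell_k(z)}
=\lim\frac{\tilde u_k}{u_k}\,,
\end{equation}
and the limit is $1$. It follows that
$\tilde b_k\tilde p_k\cdot\zeta=b_kp_k\cdot\zeta$ on the hyperplane
$a\cdot\zeta=-b_k$, which does not pass through the origin. Therefore
\begin{equation}
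\label{eq:eps}
\tilde b_k\tilde\ell_k=b_k\ell_k+\epsilon_k
\end{equation}
for a constant $\epsilon_k$. If $k$ is terminal, then $\epsilon_k=0$ by
\eqref{eq:ratio}. For nonterminal $k$, we use sequences along which $\ell_k$
is a nonzero constant. We put $z_k=\ell_k/(t\omega)$, so that $w_k=t\omega$,
select the large root $u_k$, and use $\omega\ne0$ as the parameter.

Suppose that $k$ has at least two successors. By property 4 there is $\zeta$
with nonzero entries such that $p_k\cdot\zeta=0$ and $a\cdot\zeta\ne0$. Put
$z_l=t\zeta_l$ and select the large roots $s_l$, $l\ne k$. Then
$\ell_k=p_{k0}$ and $h(\omega)=b_k\omega+a\cdot\zeta$. As before,
$\tilde u_k-u_k$ is bounded. So the limit in \eqref{eq:ratio} is $1$, and
$\epsilon_k=0$.

Suppose that $k$ has a single successor $l$. Let
\[
\bar a=\sum_{j\ne k,l}a_j>0\,,\qquad
\bar b=b_l\sum_{j\ne k,l}p_{lj}\,,\qquad r_0=-\frac{p_{k0}}{p_{kl}}\,.
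\]
By property 4, $\bar a+\bar b/r_0\ne0$. Take $r\ne r_0$ close to $r_0$. Put
$z_l=r$, and put $z_j=t$ for $j\ne k,l$. Select the large roots $s_j$ for
these $j$, and the large root $u_l$ if $\bar b\ne0$. In either case
$u_l/t\to\bar b/r$, so $h(\omega)=b_k\omega+\bar a+\bar b/r$, and
$u_k/t\to-(\bar a+\bar b/r)$ along the resulting sequence.

By \eqref{eq:eps} for station $l$, $\tilde b_l\tilde w_l/t\to\bar b/r$. Along a
subsequence, $\tilde u_l$ is either bounded or the large root. Thus
$\tilde u_l/t\to\chi\bar b/r$ with $\chi\in\{0,1\}$. The $u_j$ and
$\tilde u_j$ with $j\ne k,l$ are bounded. By \eqref{eq:delta},
$\tilde u_k/t\to-(\bar a+\chi\bar b/r)\ne0$. Hence $\tilde u_k$ is the large
root, \eqref{eq:ratio} holds, and
\[
1+\frac{\epsilon_k}{b_k(p_{k0}+p_{kl}r)}
=\frac{\bar a+\chi\bar b/r}{\bar a+\bar b/r}\,.
\]
The right side stays bounded as $r\to r_0$. So $\epsilon_k=0$ in this case
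too.

Evaluating \eqref{eq:eps} at $\one$ now gives $\tilde b_k=b_k$, and then
$\tilde P=P$.

\subsection*{The service laws}

Since $\tilde w_k=w_k$, the difference $\tilde u_k-u_k$ is a meromorphic
function on $Y_\alpha$, where $\alpha$ is the service clock of $k$. Its poles
lie among those of $w_k$. By \eqref{eq:seq} and \eqref{eq:bounded}, it is
bounded along a sequence tending to any one of them. So it has no poles, and
it vanishes at $o$. Hence $\tilde u_k=u_k$ and $\tilde W_\alpha=W_\alpha$. The
two networks are similar. \qed

\section{Proof of Lemma \ref{le:abel}}
\label{app:abel}

Each $\F_v$ is a field with the derivation $\phi'=d\phi/dv$, whose constants
are the real numbers. We may assume that the fields $\F_{v_j}$ are distinct.
Then for $j\ge2$ there is a vector field $E_j$ with coefficients in $\F$ such
that $E_jv_j=0$ and $E_jv_1=1$.

A differential operator $L$ acts on $\psi\in\F_{v_j}$ as
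$\sum_{i\le m}g_i\psi^{(i)}$ with $g_i\in\F$. If $g_m\ne0$, then
$E_jg_m^{-1}L$ acts on $\F_{v_j}$ with a lower order, or as zero if $m=0$.
Starting from the identity and iterating, we obtain an operator $L$ that
annihilates $\F_{v_2},\ldots,\F_{v_d}$ and is a product of, say, $r$ factors of
the form $E_jg^{-1}$.

Let $\phi,\psi\in\F_{v_1}$ be such that
$\kappa\phi+\psi\in\F_{v_2}+\ldots+\F_{v_d}$. Since $E_jv_1=1$, the equation
$L(\kappa\phi+\psi)=0$ can be written as
\[
\kappa\phi^{(r)}+\psi^{(r)}=\sum_{i<r}\bigl(g_i\phi^{(i)}+h_i\psi^{(i)}\bigr)\,,
\]
where $g_i,h_i\in\F$ do not depend on $\phi$ or $\psi$. As
$\kappa\notin\F_{v_1}$, there is a vector field $E$ with $Ev_1=0$ and
$E\kappa=1$. Applying it expresses $\phi^{(r)}$ through derivatives of lower
order. The displayed equation then does the same for $\psi^{(r)}$. Thus
$\Psi=(\phi^{(i)},\psi^{(i)})_{i<r}\in\F_{v_1}^{2r}$ solves a fixed linear system
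$\Psi'=M\Psi$.

Solutions that are linearly dependent over $\F_{v_1}$ are linearly dependent
over $\R$. Indeed, take a shortest relation $\sum_if_i\Psi_i=0$ with $f_1=1$.
Differentiation gives the shorter relation $\sum_if_i'\Psi_i=0$, so all
$f_i'=0$. Hence the solution space has real dimension at most $2r$. \qed

\section{Analytic dependence on the parameters}
\label{app:analytic}

\begin{lemma}
\label{le:analytic}
For each $x$, $\pi(x)$ is a real analytic function on $\Omega$.
\end{lemma}

\begin{proof}
The argument is the standard one for geometrically ergodic chains. Fix a
point of $\Omega$ and let $\mathcal L$ be the generator of the irreducible
chain $(x,i)$ of queue lengths and phases. Let $C=(I-P^T)^{-1}$ and
$\gamma=C\one$. Let $j_\alpha$ be the mean jump of $x$ when clock $\alpha$
rings, and let $r_\alpha=-T_\alpha^{-1}\one/\E\tau_\alpha$ be its vector of
normalised mean residual times. Put
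\[
y(x,i)=C\Bigl(x-\sum_\alpha j_\alpha r_\alpha(i_\alpha)\Bigr)\,.
\]
Since $T_\alpha r_\alpha=-\one/\E\tau_\alpha$ and $\beta_\alpha r_\alpha=1$, we
have $\mathcal Ly_k=\nu_k-\mu_k1_{\{x_k>0\}}$. The jumps of $y$ and the jump
rates are bounded.

Let $U_k=\exp(\epsilon y_k/\gamma_k)$ and $U=\sum_kU_k$. For small
$\epsilon>0$ there is $c>0$ such that $\mathcal LU_k\le-cU_k$ when $x_k>0$,
while $\mathcal LU_k=O(U_k)$ always. Let $m(x)=\max_l(Cx)_l/\gamma_l$. If
$x_k=0$, then
\[
(Cx)_k=(P^TCx)_k\le m(x)(P^T\gamma)_k=m(x)(\gamma_k-1)\,.
\]
So the terms $U_k$ with $x_k=0$ are $o(U)$ as $|x|\to\infty$, and
$\mathcal LU\le-cU/2$ outside a finite set.

For large $\Lambda$, the kernel $I+\mathcal L/\Lambda$ is irreducible and
aperiodic and satisfies a geometric drift condition. Consider it on the space
of signed measures with finite $U$--weighted total variation. By Meyn and
Tweedie \cite[Theorem 16.0.1]{MT}, its powers converge geometrically in
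operator norm to a projection of rank one. So $1$ is a simple isolated
eigenvalue.

The function $U$ changes by a bounded factor in one jump. Hence, on this
fixed space, the kernel is a polynomial in the parameters with bounded
operator coefficients. By analytic perturbation theory, see Kato
\cite[Chapter VII]{Kat}, the eigenvalue and an eigenvector of total mass one
extend analytically to nearby parameters. As mass is conserved, the eigenvalue
remains $1$, and the eigenvector is the stationary distribution.
\end{proof}

\end{document}
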